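# Planning Against Strategy Classes of Unbounded Dimension in Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study planners that see the current state of an arbitrarily large Markov decision process and call a generative model before each action. Episodes have $H$ steps and nonnegative rewards summing to at most 1. Given a base policy $\mu$ and $\beta\ge1$, a nested rollout algorithm making at most $(3H)^{\lceil72\beta\rceil}$ calls per step earns at least $V^\pi-\mathrm{KL}(\pi\|\mu)/\beta$ for every strategy $\pi$. The exponent is nearly optimal: for large $\beta$ and $H\ge\beta^2$, this guarantee requires $H^{\Omega(\beta/\log\beta)}$ calls. We then show that a planner can compete with a class of strategies at a cost that does not involve the size or VC dimension of the class. What matters is its capacity $C$, the weighted number of paths it takes through one trajectory tree. At fixed accuracy, the number of calls is polynomial in $C$ and $H$ for deterministic classes. For stochastic classes it is quasi-polynomial, and no polynomial bound holds.

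## 1 Introduction

Kearns, Mansour and Ng [KMN98] gave two ways of using a generative model at a cost independent of the number of states. *Sparse sampling* looks ahead from the current state and competes with all policies, at a cost exponential in the horizon $H$. *Trajectory trees* are generated in advance and reused to select a near-best strategy from a class $\Pi$, at a cost that grows with the VC dimension of $\Pi$. Each price is necessary for the task as posed. This leaves open what lookahead can achieve against a restricted benchmark, and we address two questions:

- Given a base policy, what does it cost to compete with every strategy within a given distance of it?
- If the simulator remains available while we act, does the dimension of $\Pi$ matter at all?

With deterministic dynamics, one can simulate many episodes and replay the best. This is best-of-$N$ sampling, whose cost is governed by the likelihood ratio between the competitor and the base policy [H+25]. With stochastic dynamics, the best episode may only have been lucky, and it cannot be replayed.

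Our results concern general stochastic MDPs with $k$ actions and total reward in $[0,1]$, and planners that see the current state. They include:

- A planner that comes within $\epsilon$ of every strategy at Kullback–Leibler divergence at most $\kappa\ge\epsilon$ from the base policy, using $(3H)^{O(\kappa/\epsilon)}$ calls per step. The divergence replaces the horizon in the exponent.
- A nearly matching lower bound. For large $C$ and $H\ge\ln^2C$, coming within $1/4$ of all policies with likelihood ratio at most $C$ requires $H^{\Omega(\log C/\log\log C)}$ calls. Thus best-of-$N$ sampling has no polynomial counterpart in stochastic environments.
- Planners that come within $\epsilon$ of any class of capacity $C$, even one of infinite VC dimension. They use $HC^{O(1/\epsilon)}$ expected calls per step for deterministic classes, and a number quasi-polynomial in $k,H,C,1/\epsilon$ for all classes.
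- A quasi-polynomial bound for deterministic Markov classes in terms of their spanning capacity, with no $\log|\Pi|$ factor, when every layer of the state space is infinite.

Later work on sparse sampling improved the dependence on $\epsilon$ for a fixed discount factor [GVM16, G+19, BJKK23]. On the learning side, Jia et al. [J+23] showed that spanning capacity governs learning from a generative model, with an upper bound proportional to $\log|\Pi|$; see [W26] for learning from episodes. The closest planning result we know is that of Goldberg and Chen [GC18]. They solve optimal stopping with $\exp(O(\epsilon^{-2}))H^{O(1/\epsilon)}$ simulations, using a nesting depth independent of $H$. Stopping rules form one class of capacity $H+1$. Evaluating first-order iterations only at the current history has also been used for convex stochastic programs [CCG25, ZJ25].

Section 2 gives definitions. Section 3 treats planning near a base policy, and Section 4 treats strategy classes. The proofs for Section 3 are in the appendices.

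## 2 Preliminaries

**Definition 1** *A* **Markov decision process** *of horizon $H$ has countable layers of states $S_0,\dots,S_H$, a start state $s_0\in S_0$, and $k\ge2$ actions. Taking an action at a state of $S_t$, $t<H$, produces a random nonnegative reward and a random state of $S_{t+1}$. The rewards along any trajectory, from any state, sum to at most 1. A* **generative model** *returns an independent sample of the reward and next state for any given state–action pair.*

Discounted problems take this form after truncation at the $\epsilon$-horizon time and normalization of the rewards.

A *policy* maps states to distributions over actions. A *strategy* may also use the history. We write $V^\pi$ and $Q^\pi$ for the usual value functions, which vanish on $S_H$. For a policy $\mu$, let

$$\mathrm{KL}_s(\pi\|\mu)=\mathbf E_\pi\Big[\sum_t\ln\frac{\pi(a_t\mid\text{history})}{\mu(a_t\mid s_t)}\Big]$$

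be the divergence between the two laws of the trajectory from $s$. We call $\pi$ **$C$-dominated** by $\mu$ if, on every full trajectory, the product of its action probabilities is at most $C$ times that of $\mu$. This implies $\mathrm{KL}_{s_0}(\pi\|\mu)\le\ln C$.

**Definition 2** *A* **planner** *is a randomized algorithm that, at each step of an episode, is told the current state, calls the generative model, and outputs an action. It may remember earlier steps. It has* **cost** *at most $T$ if in every MDP its expected number of calls at each step is at most $T$. It is* **$\epsilon$-competitive** *with $\Pi$ if in every MDP its expected total reward is at least $\sup_{\pi\in\Pi}V^\pi(s_0)-\epsilon$.*

We use the Gibbs variational principle: for $\tau>0$,

$$\max_p\Big\{\sum_ap(a)q(a)-\tau\,\mathrm{KL}(p\|\mu)\Big\}=\tau\ln\sum_a\mu(a)e^{q(a)/\tau},\tag{1}$$

and the maximizer is $p\propto\mu e^{q/\tau}$.

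## 3 Planning Near a Base Policy

A bound on divergence does not restrict how a strategy depends on the state, or how many of its decisions differ from those of $\mu$. For example, a strategy may bias each of $H$ fair binary choices by $1/\sqrt H$, in a direction that depends arbitrarily on the state. Its divergence is $O(1)$, its value can exceed that of $\mu$ by a constant, and it uses all $2^H$ paths of a trajectory tree.

### 3.1 A Nested Rollout Planning Algorithm

**Theorem 1** *Let $\mu$ be a policy from which we can sample, let $\beta\ge1$, and let $m=\lceil72\beta\rceil$. The algorithm* **Act**$(m,\cdot)$ *of Figure 1 has the following properties in every MDP.*

- *(Efficiency) It makes at most $3^m\binom{H+m-1}{m}\le(3H)^m$ calls to the generative model.*
- *(Performance) The policy $\pi_m$ that it implements satisfies*
$$V^{\pi_m}(s)\ge V^\pi(s)-\frac{\mathrm{KL}_s(\pi\|\mu)}{\beta}$$
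*for all states $s$ and all strategies $\pi$.*

> **Function Act**$(j,s)$
> 1. If $j=0$, return a sample from $\mu(\cdot\mid s)$.
> 2. Draw $a$ and $a'$ by two independent calls to **Act**$(j-1,s)$. If $a=a'$, return $a$.
> 3. Let $Y=$ **Rollout**$(j-1,s,a)$ and $Y'=$ **Rollout**$(j-1,s,a')$.
> 4. Return $a$ with probability $\frac12+\frac{Y-Y'}{24}$, and otherwise return $a'$.
>
> **Function Rollout**$(j,s,a)$
> 1. Simulate action $a$ at $s$. Continue to the end of the episode, choosing each action by a fresh call to **Act**$(j,\cdot)$.
> 2. Return the total reward.
>
> Figure 1: Nested rollouts.

Let $\pi_j$ be the policy implemented at level $j$, with value functions $V_j,Q_j$ and advantage $A_j=Q_j-V_j$. Two rollouts give very poor estimates of $Q_j$. But step 4 is linear in the returns, so the update

$$\pi_{j+1}(a\mid s)=\pi_j(a\mid s)\big(1+A_j(s,a)/12\big)\tag{2}$$

holds *exactly*, at every state. No estimation error passes between levels.

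These ingredients are familiar. Rollouts and nested rollouts appear in [TG96, Caz09], step 4 is a form of proportional imitation [Sch98], and (2) is a multiplicative policy update like those in [EKM09, AKLM21]. The bounds in those last two papers require a number of iterations that grows with the horizon, which here would give exponential cost. The content of Theorem 1 is that $O(\beta)$ iterations suffice for every horizon.

The difficulty is that each update incurs a second-order error at each of the $H$ steps. We pay for these errors with the curvature of a single potential involving all $m$ value functions. The curvature gives the levels unequal weights. Since $V_j$ increases with $j$, the weights are monotone, and this is enough to charge the first-order terms to the divergence. Appendix A has the details.

### 3.2 Lower Bounds

In a deterministic MDP, $HC\ln(1/\epsilon)+H$ calls suffice to compete with all $C$-dominated strategies. Indeed, if $\pi$ earns at least $y$ with probability $p$, then the best of $\lceil C\ln(1/\epsilon)\rceil$ episodes of $\mu$ does so with probability at least $1-\epsilon^p\ge(1-\epsilon)p$. For general MDPs and $\epsilon=1/4$, Theorem 1 with $\beta=4\ln C$ gives $H^{O(\log C)}$. The next result shows that this difference is nearly all necessary.

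**Theorem 2** *There are constants $c,C_0>0$ such that the following holds for $C\ge C_0$ and $H\ge\ln^2C$. Let $k=2$ and let $\mu$ be uniform. Every planner that is $1/4$-competitive with the policies $C$-dominated by $\mu$ has cost at least*

$$H^{\,c\ln C/\ln\ln C}.$$

*This holds even if the MDP is finite, the transitions are known, and only the rewards at one step are unknown.*

The construction has many stages, each containing a hidden random walk. In a good stage the actions drive the walk, and in a bad stage chance drives it. Pushing the walk high makes the next stage good. The two kinds of stage look identical along a single path, and each fork exposes only one increment. Identifying one stage therefore requires identifying polynomially many copies of the next. Appendix B gives the proof.

## 4 Planning Against a Constrained Class of Strategies

If simulation must end before the episode begins, choosing from $\Pi$ includes classification as a special case, so the VC dimension cannot be avoided in general. A planner only has to decide at the states it visits.

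### 4.1 Preliminaries for Strategy Classes

Each state carries an *observation*, which may be the state itself. Members of $\Pi$ map histories $h=(o_0,a_0,\dots,o_t)$ to distributions over actions. The planner sees both the state and its observation. An *observation tree* assigns an observation to each action sequence of length less than $H$. It is the part of a trajectory tree visible to $\Pi$.

**Definition 3** *For an observation tree $T$ and an action sequence $x$ of length $H$, let $\pi_T(x)$ be the probability that $\pi$ plays $x$ in $T$. The* **capacity** *of $\Pi$ is*

$$C=\sup_T\sum_x\sup_{\pi\in\Pi}\pi_T(x).$$

Always $C\le\min(k^H,|\Pi|)$. For a deterministic class, $C$ is the largest number of leaves reached in one tree. For example, the strategies that depart from a fixed deterministic default at most $d$ times have capacity at most $(kH)^d$. The strategies $C$-dominated by a fixed strategy have capacity at most $C$. Neither bound involves the number of observations.

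Capacity is the contextual Shtarkov sum from sequential prediction, and the following lemma is known [Sht87, LAR24]. We include the construction because we use it below.

**Lemma 3** *A class of capacity $C$ is $C$-dominated by a single strategy $\mu$.*

**Proof:** If $a$ is the last action of the episode, let $N(h,a)$ be the supremum over $\Pi$ of the product of the action probabilities along $(h,a)$. Working backward, set

$$N(h)=\sum_aN(h,a),\qquad N(h,a)=\sup_oN(h,a,o).$$

Different subtrees can be labeled independently, so $N(o_0)\le C$. Let $\mu(a\mid h)=N(h,a)/N(h)$, with an arbitrary choice if $N(h)=0$. Consider a trajectory to which some member of $\Pi$ gives positive probability. Since $N(h_t,a_t)\ge N(h_{t+1})$, the product of the probabilities of $\mu$ along it is at least $N(h_{H-1},a_{H-1})/C$. $\square$

In Sections 4.2 and 4.3 we append the observable history to the state, which makes $\mu$ and the members of $\Pi$ into policies. We discard actions to which $\mu$ gives probability zero.

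### 4.2 Deterministic Strategy Classes

Step 2 of Figure 1 skips the rollouts when the two candidates agree. For a deterministic class, this makes the cost polynomial at any fixed accuracy.

**Theorem 4** *Let $\Pi$ be a deterministic class of capacity $C\ge2$, and let $0<\epsilon\le1/2$. There is an $\epsilon$-competitive planner of cost at most $5HC^{1+116/\epsilon}$. Every $1/4$-competitive planner has cost at least $(3C/4-1)/H$.*

**Proof:** Apply Theorem 1 with the $\mu$ of Lemma 3 and $\beta=(\ln C)/\epsilon$. We need only sharpen the cost bound. The numbers $N(s,a)$ are integers, so they are at least 1 for all remaining actions. Put $N=0$ on $S_H$, and define

$$F_j(s)=\sum_a\big(1-\pi_j(a\mid s)\big)N(s,a).$$

If $s'$ follows $s$ under $\pi_j$, then $F_j(s)\le N(s)-\mathbf EN(s')$. Also, (2) gives $\pi_{j+1}\ge\frac{11}{12}\pi_j$. Summing this over the actions other than $a$ shows that $F_j\le\frac{12}{11}F_{j+1}$.

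Let $c_j(s)$ be the expected number of calls made by **Act**$(j,s)$. We claim that $c_j\le H(5^j-1)F_j$. This holds for $j=0$. Suppose it holds for $j$. By telescoping, **Rollout**$(j,s,a)$ makes at most

$$H+H(5^j-1)N(s,a)\le H5^jN(s,a)$$

calls in expectation. Therefore

$$
\begin{aligned}
c_{j+1}(s)&\le2c_j(s)+2\sum_a\pi_j(a\mid s)\big(1-\pi_j(a\mid s)\big)H5^jN(s,a)\\
&\le H(4\cdot5^j-2)F_j(s)\le H(5^{j+1}-1)F_{j+1}(s).
\end{aligned}
$$

Thus $c_m\le H5^mC$, and $72\ln5<116$.

For the lower bound, regard a tree with $C$ reached leaves as a deterministic MDP whose states are its nodes. Put reward 1 on the last action leading to one of these leaves, chosen uniformly. Compare the planner's run with its run when all rewards are zero. The two agree until the rewarding pair is queried or played. With zero rewards, a planner of cost $T$ queries or plays at most $HT+1$ last-step pairs in expectation. Hence $(HT+1)/C\ge3/4$. $\square$

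Taking $C=H$ in Theorem 2 shows that no such polynomial bound holds for stochastic classes.

### 4.3 Stochastic Strategy Classes and High Accuracy

For any class of capacity $C$, Theorem 1 gives cost $(3H)^{O((\log C)/\epsilon)}$. Domination is stronger than a bound on divergence, and it lets us replace $1/\epsilon$ in the exponent by logarithmic factors.

**Theorem 5** *For any class of capacity $C$ and any $0<\epsilon\le1/2$, there is an $\epsilon$-competitive planner that always makes at most*

$$(kH/\epsilon)^{O(\log(C/\epsilon)\log(1/\epsilon))}$$

*calls per step.*

The planner is a nested implementation of soft policy iteration (see, e.g., [C+22]) at decreasing temperatures. Let

$$R=\lceil\ln(2C/\epsilon)\rceil,\qquad I=\lceil\log_2(4/\epsilon)\rceil,\qquad m=4R(I+1).$$

Divide levels $1,\dots,m$ into phases $i=0,\dots,I$ of $4R$ levels each. A level $j$ in phase $i$ has temperature $\tau_j=2^{-i}/R$. Set $\zeta=\tau_m/(32Hm)$ and $n=\lceil(2kH/\zeta)^2\rceil$.

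At each state, a level computes a distribution $p$, using fresh randomness, and samples its action from $p$. Level 0 takes $p=\mu$. Level $j+1$, with $\tau=\tau_{j+1}$, proceeds as follows.

1. For each action $a$, simulate $n$ rollouts that take $a$ and then follow level $j$.
2. Score a rollout by its total reward minus $\tau\sum_t\mathrm{KL}(p_t\|\mu)$, where the $p_t$ are the distributions that level $j$ computes along it.
3. Let $\hat Q(a)$ be the average score, clipped to $[-1,1]$, and take $p\propto\mu e^{\hat Q/\tau}$.

Let $W_j^\tau(s)$ be the expected score, at temperature $\tau$, of following level $j$ from $s$. For a function $F$ on states, write

$$Q_F(s,a)=\mathbf E[r+F(s')\mid s,a],\qquad(\mathcal TF)(s)=\tau\ln\sum_a\mu(a\mid s)e^{Q_F(s,a)/\tau}.$$

The key fact is that one level reduces the worst shortfall against any subsolution by $\tau/2$, whatever the horizon.

**Lemma 6** *Let $\tau=\tau_{j+1}$, $F=W_j^\tau$ and $F'=W_{j+1}^\tau$, and suppose $F\ge-1$. Then $F'\ge F-2H\zeta$. Moreover, let $U$ be bounded, vanish on $S_H$, and satisfy $U\le\mathcal TU$ elsewhere. If $U-F\le\delta\tau$ everywhere, with $\delta\ge1$, then $U-F'\le(\delta-\frac12)\tau$ everywhere.*

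**Proof:** For $j\ge1$, level $j$ has $p/\mu\le e^{2/\tau_j}$, and level 0 pays no penalty. So scores lie in $[-2H,1]$. Since $Q_F\in[-1,1]$, the error $E=\max_a|\hat Q(a)-Q_F(s,a)|$ has expectation at most $2kH/\sqrt n\le\zeta$.

Let $\rho=\mathcal TF-F$. The number $F(s)$ is an average of values of the objective in (1) with $q=Q_F(s,\cdot)$, so $\rho\ge0$. Level $j+1$ maximizes this objective to within $2E$. Write $\mathbf E'$ for expectation over the next state under level $j+1$. Then $G=F'-F$ satisfies

$$G(s)\ge\rho(s)-2\zeta+\mathbf E'G(s').\tag{3}$$

This proves the first claim.

Let $X=\exp((U-F)/\tau-\delta)\in(0,1]$, and let $p^*\propto\mu e^{Q_F/\tau}$. Applying Jensen's inequality to the transition gives

$$\mathbf E_{p^*}X(s')\ge\exp\Big(\frac{\mathcal TU(s)-\mathcal TF(s)}{\tau}-\delta\Big)\ge X(s)e^{-\rho(s)/\tau}\ge X(s)-\frac{\rho(s)}{\tau}.$$

The distribution actually used satisfies $p\ge p^*e^{-2E/\tau}$. Hence $\mathbf E'X(s')\ge X(s)-(\rho(s)+2\zeta)/\tau$. Together with (3), this yields

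$$(G-\tau X)(s)\ge\mathbf E'(G-\tau X)(s')-4\zeta.$$

On $S_H$ we have $G=0$ and $X=e^{-\delta}$, so $G\ge\tau(X-e^{-\delta})-4H\zeta$. With $x=(U-F)/\tau\le\delta$, we conclude that

$$\frac{U-F'}{\tau}\le x-e^{x-\delta}+e^{-\delta}+\frac18\le\delta-1+\frac1e+\frac18\le\delta-\frac12.\qquad\square$$

**Proof of Theorem 5:** Fix $\pi\in\Pi$. Let $\pi'$ follow $\pi$ until the likelihood ratio of the history, relative to $\mu$, first falls below $\epsilon/2$, and follow $\mu$ afterward. By change of measure, the switch has probability at most $\epsilon/2$. Hence $V^{\pi'}(s_0)\ge V^\pi(s_0)-\epsilon/2$. From every state, the remaining likelihood ratio of $\pi'$ is at most $2C/\epsilon$, so $\mathrm{KL}_s(\pi'\|\mu)\le R$.

By (1), the function $U^\tau(s)=V^{\pi'}(s)-\tau\,\mathrm{KL}_s(\pi'\|\mu)$ satisfies $U^\tau\le\mathcal TU^\tau$. Lowering $\tau$ cannot decrease $W_j^\tau$. Since $W_0^\tau\ge0$ and $2H\zeta m\le1$, the first part of Lemma 6 shows that $F\ge-1$ at every level.

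We claim that $U^\tau-W^\tau\le3R\tau$ at the start of each phase. This holds in phase 0, where $R\tau=1$. If it holds at the start of a phase, then $4R$ applications of Lemma 6 reduce the bound to $R\tau$. Halving the temperature raises $U^\tau$ by at most $R\tau/2$, which gives the claim for the next phase.

The value of level $m$ is therefore at least

$$W_m^{\tau_m}(s_0)\ge V^{\pi'}(s_0)-2R\tau_m\ge V^\pi(s_0)-\epsilon.$$

The number of calls obeys $c_{j+1}\le knH(1+c_j)$, so $c_m\le(2knH)^m$. Finally, $C\le k^H$ implies that $n$ is polynomial in $kH/\epsilon$. $\square$

### 4.4 Markov Policy Classes

Now fix the state space, and let $\Pi$ consist of deterministic policies. Its *spanning capacity* $D$ is the largest number of state–action pairs in one layer that its members reach in a single deterministic MDP on these states [J+23]. Because paths may merge, $D$ can be exponentially smaller than $C$.

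**Theorem 7** *Suppose the layers $S_0,\dots,S_{H-1}$ are infinite, $\Pi$ has spanning capacity $D$, and $0<\epsilon\le1/2$. For MDPs on these states there is an $\epsilon$-competitive planner of cost $\exp(O(\log^4(kHD/\epsilon)))$. Every $1/4$-competitive planner has cost at least $(3D/4-1)/H$.*

**Proof:** The lower bound hides a reward at one of $D$ pairs, as in Theorem 4 and [J+23]. For the upper bound we use a rank modeled on Littlestone's dimension [Lit88].

*Rank.* For $B\subseteq\Pi$, let $B_{sa}=\{\pi\in B:\pi(s)=a\}$. Put $r_t(\emptyset)=-1$, and $r_H(B)=0$ for nonempty $B$. Call $s\in S_t$ *critical* for a nonempty $B$ if two actions $a$ satisfy $r_{t+1}(B_{sa})\ge r_{t+1}(B)$. Set $r_t(B)=r_{t+1}(B)+1$ if $S_t$ has at least $2D$ critical states, and $r_t(B)=r_{t+1}(B)$ otherwise.

Rank is monotone in $B$, by backward induction. The only case to check is that of a subset with the same value of $r_{t+1}$, and its critical states are critical for $B$.

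We claim that $r_0(\Pi)\le\log_2D$. Suppose not, and let $i_0=\lfloor\log_2D\rfloor+1$. At each layer $t$ we maintain a list of pairs $(B,i)$ with $r_t(B)\ge i\ge0$ and $\sum2^i=2^{i_0}\le2D$, beginning with $(\Pi,i_0)$. Assign distinct states of $S_t$ to the pairs as follows.

- If $r_{t+1}(B)<i$, then $B$ has at least $2D$ critical states. Assign one of them, $s$. Replace the pair by $(B_{sa},i-1)$ and $(B_{sa'},i-1)$, where $a,a'$ witness criticality.
- Give each remaining pair an unused state, and keep the pair.

Direct the two witnessing actions, or all actions in the second case, to the states assigned to the resulting pairs in the next layer. In this deterministic MDP, every member of $B$ reaches the state assigned to $(B,i)$. At the end all pairs have $i=0$. So $2^{i_0}>D$ state–action pairs are reached in layer $H-1$, a contradiction.

*The planner.* Let $\lambda=\epsilon/(1+\log_2D)$. By induction on $r=r_t(B)\ge0$, we construct a planner that comes within $(r+1)\lambda$ of every member of $B$, from any state of $S_t$.

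At $s\in S_u$, $u\ge t$, allow only actions with $B_{sa}\ne\emptyset$. Say that $a$ *stays* if $r_{u+1}(B_{sa})=r$, and *leaves* otherwise. After a leaving action, hand control to the planner for $B_{sa}$, which has lower rank. This defines an auxiliary MDP in which a leaving action pays its own reward plus the random return of that planner, and the episode then idles. Its optimal value is at least $\sup_{\pi\in B}V^\pi-r\lambda$.

Call a state with two or more staying actions a *junction*. If $S_u$ contains a junction, then $r_u(B)=r_{u+1}(B)=r$, and its junctions are critical. Thus each layer has fewer than $2D$ junctions.

We retain one staying action at each junction, working backward through the layers. Once the later choices are fixed, a strategy can only decide when and how to leave. These strategies, with a fixed action after leaving, form a class of capacity at most $kH$. The planner of Theorem 5 for this class uses only retained or leaving actions.

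Run that planner with accuracy $\lambda'=\lambda/(6H)$. Averaging $O(\lambda'^{-2}\log(kHD/\lambda'))$ of its returns estimates the restricted optimal $Q$-value of a staying action to within $2\lambda'$. With probability at least $1-\lambda'$, all these estimates are accurate. Retaining the action with the best estimate then loses at most $4\lambda'$ per layer. Finally, act by Theorem 5 in the restricted problem. The additional loss is at most $(4H+2)\lambda'\le\lambda$.

Each rank multiplies the number of calls per episode by $\exp(O(\log^3(kHD/\epsilon)))$, and there are at most $1+\log_2D$ ranks. $\square$

### 4.5 Algorithmic Issues and Open Questions

Our bounds count calls to the generative model. Figure 1 needs only samples from $\mu$, but for an arbitrary class it may be hard to compute $\mu$ or the ranks. The constants are too large for direct practical use. All our planners need the current state, so the results do not cover an agent that sees only observations.

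Two gaps remain. The exponents in Theorems 1 and 2 differ by a factor of order $\log\beta$. We also do not know whether Theorem 4 can be made polynomial in $1/\epsilon$ for every deterministic class.

## Appendix A: Proof of Theorem 1

*Efficiency.* Let $L(j,h)$ be the largest number of calls needed to simulate $h$ remaining steps under level $j$, including its decisions. Then $L(0,h)=h$. A decision at level $j+1$ uses at most two such simulations, so

$$L(j+1,h)\le\sum_{t=1}^h\big(2L(j,t)+1\big)\le3\sum_{t=1}^hL(j,t).$$

By induction, $L(j,h)\le3^j\binom{h+j}{j+1}$. A decision at level $m$ costs at most $2L(m-1,H)$, which gives the stated bound.

*The update.* An action $a$ can be returned as either candidate, so

$$\pi_{j+1}(a\mid s)=2\sum_b\pi_j(a\mid s)\pi_j(b\mid s)\Big(\frac12+\frac{Q_j(s,a)-Q_j(s,b)}{24}\Big).$$

This is (2). It implies $\sum_a\pi_{j+1}A_j=\frac1{12}\sum_a\pi_jA_j^2\ge0$. Backward induction then gives $V_{j+1}\ge V_j$ at every state.

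*The potential.* Define $W=0$ on $S_H$, and elsewhere

$$Q_W(s,a)=\mathbf E[r+W(s')\mid s,a],\qquad W(s)=\frac1\beta\ln\sum_a\mu(a\mid s)e^{\beta Q_W(s,a)}.$$

By (1) and backward induction, $W(s)\ge V^\pi(s)-\mathrm{KL}_s(\pi\|\mu)/\beta$ for every strategy $\pi$. Both $W$ and $Q_W$ are nonnegative and bounded by the corresponding optimal values, so they lie in $[0,1]$. It suffices to show that $V_m\ge W$.

Let $e_j=W-V_j\in[-1,1]$, and define

$$\psi(e)=e+\frac{e^2}{4},\qquad\Psi(s)=\sum_{j=0}^{m-1}\psi(e_j(s)).$$

Fix a state $s\notin S_H$, and drop it from the notation. Put

$$B(a)=Q_W(a)-W,\qquad p(a)=\mu(a)e^{\beta B(a)},\qquad\kappa=\mathrm{KL}(p\|\mu)=\beta\,\mathbf E_pB.$$

Note that $p$ is a probability distribution with the same support as $\mu$.

**Lemma 8** $\mathbf E_pB^2\le3\kappa/\beta$.

**Proof:** For $x\le\beta$ we have $x^2\le(\beta+2)(e^{-x}-1+x)$. For $x\le0$ this follows from $e^{-x}\ge1-x+x^2/2$. For $x\ge0$ it follows from $e^{-x}\ge(2-x)/(2+x)$, which gives $e^{-x}-1+x\ge x^2/(2+x)$.

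Take $x=\beta B$ and average under $p$. Since $\mathbf E_pe^{-\beta B}=1$, we obtain $\beta^2\mathbf E_pB^2\le(\beta+2)\kappa\le3\beta\kappa$. $\square$

**Lemma 9** *If $a\sim p$ and $s'$ is the resulting next state, then $\mathbf E\Psi(s')\ge\Psi(s)$.*

**Proof:** Let $g_j=\psi'(e_j(s))=1+e_j(s)/2$. Since the $V_j$ increase,

$$\tfrac32\ge g_0\ge g_1\ge\dots\ge g_{m-1}\ge\tfrac12.$$

Given $a$, the mean of $e_j(s')$ is $Q_W(a)-Q_j(a)=e_j(s)+B(a)-A_j(a)$. By Jensen's inequality,

$$\mathbf E\Psi(s')-\Psi(s)\ge\sum_j\mathbf E_p\Big[g_j(B-A_j)+\tfrac14(B-A_j)^2\Big].\tag{4}$$

Let $\ell_j=\ln(1+A_j/12)$. We have $|A_j|\le1$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore

$$A_j\le12\ell_j+\frac{A_j^2}{12}\le12\ell_j+\frac{(B-A_j)^2}{6}+\frac{B^2}{6}.$$

Because $g_j/6\le1/4$, the right side of (4) is at least

$$\sum_jg_j\,\mathbf E_p\Big[B-\frac{B^2}{6}\Big]-12\sum_jg_j\,\mathbf E_p\ell_j.\tag{5}$$

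By Lemma 8, the first sum is at least $m\kappa/(4\beta)$. For the second, (2) shows that each partial sum satisfies

$$\Lambda_j=\sum_{i\le j}\mathbf E_p\ell_i=\mathbf E_p\ln\frac{\pi_{j+1}}{\mu}=\kappa-\mathrm{KL}(p\|\pi_{j+1})\le\kappa.$$

Summing by parts, with $g_m=0$, gives

$$\sum_jg_j\,\mathbf E_p\ell_j=\sum_j(g_j-g_{j+1})\Lambda_j\le g_0\kappa\le\tfrac32\kappa.$$

Thus (5) is at least $\kappa\,(m/(4\beta)-18)\ge0$. $\square$

**Proof of Theorem 1:** Since $\Psi=0$ on $S_H$, Lemma 9 and backward induction give $\Psi\le0$ everywhere. The function $\psi$ is strictly increasing on $[-1,1]$, and $e_{m-1}$ is the smallest of $e_0,\dots,e_{m-1}$. Hence $m\psi(e_{m-1})\le\Psi\le0$, and so $V_m\ge V_{m-1}\ge W$. $\square$

## Appendix B: Proof of Theorem 2

Let $R=\ln C$, and set

$$d=\Big\lfloor\frac{R}{100\ln R}\Big\rfloor,\qquad\theta=\big\lceil\sqrt{2\ln(100d)}\,\big\rceil,\qquad w=\Big\lfloor\sqrt{\frac{H-2}{d}-1}\Big\rfloor,\qquad\delta=e^{-\theta^2/2}.$$

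For large $C_0$, the assumption $H\ge R^2$ gives

$$d\ge1,\quad d\delta\le0.01,\quad\theta^2\le4\ln R,\quad w\ge8H^{1/4},\quad w\ge3\theta+1.$$

Let $f(z)=\min(1,\max(0,z/w-\theta))$. This function is $1/w$-Lipschitz.

*The MDP.* The states form a known tree, and the actions are $\pm1$. The two actions at the root lead deterministically to two *stage-$d$ nodes*. For $\ell\ge1$, a stage-$\ell$ node is followed by $w^2$ walk steps and one exit step, which leads to a stage-$(\ell-1)$ node. We call these nodes its *exits*. In all these steps, each state–action pair has its own $L$ equally likely successors, where $L$ is large.

Each stage node has a hidden *type*, good or bad. A stage-0 node pays 1 for either action if it is good, and 0 otherwise. There are no other rewards. This uses $d(w^2+1)+2\le H$ steps, and any remaining steps are idle.

The types are drawn once, as follows, to give a random MDP.

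1. A uniformly random root action $a^*$ leads to a good node, and the other leads to a bad node.
2. Each node $y$ receives an independent uniform sign $\sigma_y$, and each edge $e$ an independent uniform sign $\xi_e$.
3. Below each stage node, a walk starts at 0. On a walk edge $e$ that leaves $y$ by action $a$, its increment is $a\sigma_y$ if the stage node is good, and $\xi_e$ if it is bad.
4. An exit reached with final walk position $z$ is good with probability $f(z)$, independently.

**Lemma 10** *For large enough $L$, the following hold with probability at least $0.99$. Some $C$-dominated policy has value at least $0.97$, and every strategy has value at most $0.02$ after the root action $-a^*$.*

**Proof:** There are at most $(2L)^{H+1}$ state–action pairs. By Hoeffding's inequality and a union bound, for large $L$ the following event has probability at least $0.99$. At every walk pair, the fraction of edges with $\xi_e=1$ is within $0.01/H$ of $1/2$. At every exit pair, the fraction of good successors is within $0.01/H$ of $f(z)$. On this event, a step-by-step coupling lets us treat all these fractions as exact, at a total error of $0.01$.

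In a bad stage the walk is then a simple random walk under every strategy. It ends above $\theta w$ with probability at most $\delta$. So the value after $-a^*$ is at most $d\delta+0.01\le0.02$.

Now consider the following policy, with $b=(3\theta+1)/w$ and $Z=(2\theta+1)w$. It plays $a^*$ at the root. In a good stage it plays $\sigma_y$ with probability $(1+b)/2$ until the walk first reaches $Z$. Everywhere else it plays uniformly.

The biased walk has mean $Z+\theta w$ after $w^2$ steps, so it fails to reach $Z$ with probability at most $\delta$. Having reached $Z$, it ends below $(\theta+1)w$ with probability at most $\delta$. The value is therefore at least $1-2d\delta-0.01\ge0.97$.

Since $1\pm b\le e^{\pm b}$, each stage contributes a likelihood ratio of at most $e^{bZ}\le e^{12\theta^2}$. The total ratio is at most $2e^{48d\ln R}\le C$. $\square$

We next answer the planner's calls lazily, consulting the type of a stage only when it affects an answer. The idea of charging for the first query that separates two cases is familiar from composition theorems in query complexity [BK18].

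**Lemma 11** *A planner of cost $T$ chooses $a^*$ at the root with probability at most $\frac12+(8/w)^{d/2}\,T$.*

**Proof:** Only calls at stage-0 nodes carry information. Say that a stage node is *opened* when its type is first requested; later requests receive the same answer. Opening a stage-$d$ node consults $a^*$. To open an exit $u$ of a stage node $v$, do the following.

1. Follow the path from $v$ to $u$. For each walk edge $e$ not yet visited, draw a fresh uniform sign $\xi_e$. If $e$ leaves $y$ by action $a$ and $\sigma_y$ is not yet set, put $\sigma_y=a\xi_e$.
2. Compute the final positions $z_{\rm good}$ and $z_{\rm bad}$ for the two possible types of $v$.
3. Draw a fresh uniform $U\in[0,1]$. If the tests $U\le f(z_{\rm good})$ and $U\le f(z_{\rm bad})$ agree, their common outcome determines whether $u$ is good. Otherwise, request the type of $v$ and use the corresponding test.

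We check, by downward induction on the stage, that any adaptive sequence of requests receives answers with the correct law. This is clear at stage $d$. If it holds at stage $\ell$, we may regard the stage-$\ell$ types as drawn in advance. Below a good node, the answers depend only on the $\sigma_y$ and the $U$'s. Below a bad node, they depend only on the $\xi_e$ and the $U$'s. In either case, each relevant variable is uniform and independent of the past when first set. So the claim holds at stage $\ell-1$.

In step 1, only the first new edge can leave a node whose sign is already set. All other new edges have the same increment under both types, and the first exit opened has no exceptional edge. Thus, at the $j$th exit of $v$ to be opened,

$$|z_{\rm good}-z_{\rm bad}|\le2(j-1).$$

Conditional on the past, step 3 requests the type of $v$ with probability at most $2(j-1)/w$.

Let $N_\ell$ be the number of stage-$\ell$ nodes opened before the root action is chosen, and let $q=\sqrt{w/2}$. At most $N_{\ell-1}/q$ stage-$\ell$ nodes have more than $q$ opened exits. Every other opened stage-$\ell$ node was requested at an exit with $j\le q$. Hence

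$$\mathbf EN_\ell\le\Big(\frac1q+\frac{2q}{w}\Big)\mathbf EN_{\ell-1}=\sqrt{\frac8w}\;\mathbf EN_{\ell-1}.$$

Since $\mathbf EN_0\le T$, we have $\Pr[N_d\ge1]\le(8/w)^{d/2}\,T$. If $N_d=0$, the root action was chosen without consulting $a^*$. $\square$

**Proof of Theorem 2:** In an MDP satisfying Lemma 10, a $1/4$-competitive planner earns at least $0.72$. It must therefore choose $a^*$ with probability at least $0.70$. Averaged over the random MDP, this probability is at least $0.69$. Lemma 11 now gives

$$T\ge0.19\,(w/8)^{d/2}\ge0.19\,H^{d/8}.$$

For large $C_0$, this is at least $H^{c\ln C/\ln\ln C}$ with $c=1/1000$. $\square$
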